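# The Price of Unknown Gaps in Best Arm Identification with Contextual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best arm identification (BAI) when a context is observed before each assignment and arms are compared by their marginal expected rewards. Under a small gap, we determine how close an adaptive strategy can come to the error exponent of an oracle that knows the distribution and fixes the best context-dependent allocation. The model is nonparametric, and the strategies are unrestricted. For every configuration of conditional means and variances, the best worst-case ratio of the two exponents lies between $\Psi$ and $\min\{2\Psi,\Psi+2\sqrt\Psi\}$, where $\Psi$ is the value of a static design problem over rankings of the arms. When all pairwise comparisons have variances of the same order, the ratio is $\log(1+\kappa)+O(1)$, uniformly in the number of arms $K$. Here $\kappa$ is a normalized top eigenvalue of the Gram matrix of the conditional standard deviations. Thus a small gap does not remove the familiar $\log K$ loss of fixed-budget BAI, but contextual information can. One strategy, which learns all nuisance functions from the data, attains these upper bounds within an arbitrarily small relative loss.

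## 1 Introduction

Consider an experiment in which $T$ units arrive one at a time. Each unit reveals a covariate, or context, and receives one of $K$ treatment arms. At the end, the experimenter recommends one arm for the whole population. The probability of a wrong recommendation typically decays exponentially in $T$, and a strategy is judged by the exponent.

The natural benchmark is an oracle that knows the distribution when choosing its allocation (Glynn and Juneja, 2004). Without contexts, no strategy matches this oracle everywhere. Not knowing the gaps between the arms costs a factor of order $\log K$ (Audibert et al., 2010; Carpentier and Locatelli, 2016; Degenne, 2023).

Kato, Imaizumi, Ishihara, and Kitagawa (2022) introduced the contextual problem and sought an optimal strategy by letting the gaps tend to zero. Their lower bound applies to *asymptotically invariant* strategies, whose limiting allocation does not depend on the distribution. This excludes strategies that move samples away from arms that look poor. It leaves open what the best strategy can achieve, and what happens to the $\log K$ loss when contexts are available.

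We answer both questions. Call the worst-case ratio of the oracle exponent to a strategy's exponent, under a small gap, the *price* of that strategy. Let $R^*$ be the infimum of the price over all strategies. Let $\sigma_a(x)$ be the conditional standard deviation of arm $a$, and set
$$M_{ab}=\mathbb E[\sigma_a(X)\sigma_b(X)].$$
Our results are as follows.

1. For every configuration, $\Psi\le R^*\le\min\{2\Psi,\Psi+2\sqrt\Psi\}$, with $\Psi$ defined in (2). This gives $R^*$ within a factor of two always, and gives its leading constant whenever it is large.
2. If the optimal variances of the pairwise comparisons are of the same order, then $R^*=\log(1+\kappa)+O(1)$. Here $\kappa$ is $\lambda_{\max}(M)$ divided by the largest of those variances. Every asymptotically invariant strategy has price at least $\kappa$.
3. $R^*=1$ if and only if $K=2$ or $M$ is diagonal.

The quantity $\kappa$ is an effective number of arms. It measures how many arms compete for the same units. It is of order $K$ for equal variances without contexts, but with contexts it can stay bounded as $K$ grows.

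Two ingredients give the sharp constants. For the upper bound, we show that an allocation depending only on the current ranking of the arms suffices, and we implement it by a stochastic approximation driven by augmented inverse probability weighting (AIPW) scores. For the lower bound, we construct a hard ranking by repeatedly partitioning the nonnegative matrix $M$.

**Organization.** Section 2 formulates the problem. Section 3 states the lower bounds. Section 4 defines the strategy, and Section 5 proves its optimality. Sections 6 and 7 discuss related work and limitations. The appendices contain the remaining proofs.

## 2 Problem Setting

A bandit model $P$ specifies the law of a context $X\in\mathbb R^d$ and, for each $a\in[K]$, the conditional law of a reward $Y^a\in[0,1]$. Units are i.i.d. In round $t$, a strategy observes $X_t$, chooses $A_t$ using the past and $X_t$, and observes $Y_t=Y_t^{A_t}$. It may randomize and may depend on $T$. After round $T$, it recommends an arm $\widehat a_T$.

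Let $\mu(P)\in\mathbb R^K$ be the vector of marginal expected rewards. If it has a unique maximizer $a^*(P)$, define
$$e(P)=\liminf_{T\to\infty}-\frac1T\log\mathbb P_P(\widehat a_T\ne a^*(P)).$$

**The small-gap regime.** Fix a *tie* $P_0$, that is, a model in which all arms have the same marginal mean $\mu^0$. We write $P\to P_0$ when the law of each $(X,Y^a)$ converges in total variation. The limit in $T$ is always taken first.

Let $\zeta$, $\mu_a(x)$, and $\sigma_a^2(x)$ be the context law, conditional means, and conditional variances under $P_0$. We call this triple the *profile*. Our only assumption on it is $M_{aa}>0$ for all $a$. In particular, treatment effects may vary with $x$, and no smoothness is required.

Let $\mathcal W$ be the set of measurable allocation ratios $w(a|x)$ that are bounded away from zero. Define
$$v_a(w)=\mathbb E\left[\frac{\sigma_a^2(X)}{w(a|X)}\right],\qquad \Omega(w)=\operatorname{diag}(v(w))+\operatorname{Cov}\big((\mu_a(X))_{a\in[K]}\big).$$
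This is the covariance matrix of the efficient AIPW scores (Hahn, 1998). With $D_{ab}=\operatorname{Var}(\mu_a(X)-\mu_b(X))$, the variance for comparing arms $a\ne b$ and its infimum are
$$U_{ab}(w)=v_a(w)+v_b(w)+D_{ab},\qquad V_{ab}=\inf_wU_{ab}(w)=\mathbb E[(\sigma_a+\sigma_b)^2]+D_{ab}.$$

**The price.** For $S\subseteq[K]$ with $|S|\ge2$ and $\nu\in\mathbb R^S$ with unique maximizer $a$, set
$$H_S(\nu)=\inf_{w\in\mathcal W}\max_{b\in S\setminus\{a\}}\frac{U_{ab}(w)}{(\nu_a-\nu_b)^2},\qquad H=H_{[K]}.$$
The oracle fixes a nearly minimizing $w$ and compares AIPW means, which gives the small-gap exponent $1/(2H(\mu(P)))$. The price of a strategy at $P_0$ is
$$R(P_0)=\limsup_{P\to P_0}\frac{1}{2H(\mu(P))\,e(P)},\tag{1}$$
where $P$ ranges over models with a unique best arm. This is a local version of the difficulty ratio of Degenne (2023). Let $R^*(P_0)$ be its infimum over all strategies, including those that know $P_0$.

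**Notation.** Unmarked expectations are under $P_0$, logarithms are natural, and $|\cdot|$ is the Euclidean norm. We write $\Omega_S$ for a principal submatrix and $\mathbf 1_a$ for a coordinate vector. A ranking is a permutation $\pi$ of $[K]$, with prefixes $S_k=\{\pi(1),\dots,\pi(k)\}$. For $\eta\in(0,1/2)$, put
$$\alpha=\frac1{1-\eta},\qquad w^\eta=(1-\eta)w+\frac\eta K.$$
Then $\Omega(w^\eta)\preceq\alpha\Omega(w)$.

## 3 Lower Bounds

### 3.1 A Lower Bound for All Strategies

Define
$$J_\pi(w)=\max_{2\le k\le K}\ \sup_{\nu}\ \frac{1}{H_{S_k}(\nu)\;\nu^\top\Omega_{S_k}(w)^{-1}\nu},\qquad \Psi=\max_\pi\inf_{w\in\mathcal W}J_\pi(w).\tag{2}$$
The supremum is over $\nu\in\mathbb R^{S_k}$ with unique maximizer $\pi(k)$. By the Cauchy–Schwarz inequality, the term $k=2$ equals $U_{\pi(1)\pi(2)}(w)/V_{\pi(1)\pi(2)}$. Hence $\Psi\ge1$.

**Theorem 3.1 (Lower bound).** *Every strategy satisfies $R(P_0)\ge\Psi$.*

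The proof is in Appendix B. The idea is to let the observed gaps follow the ranking $\pi$ on widely separated scales. At a scale between the $k$th gap and the next, the arms in $S_k$ look tied and all other arms are irrelevant. The strategy must rule out every alternative $\nu$ at that scale in which $\pi(k)$ is best. One allocation has to do this for all $k$.

### 3.2 Spectral Form of the Lower Bound

For $p\in[0,\infty)^K$ and $S\subseteq[K]$, define
$$N(p)=\lambda_{\max}\big(\operatorname{diag}(p)^{1/2}M\operatorname{diag}(p)^{1/2}\big),\qquad f(S)=\lambda_{\max}(M_S).$$
Lemma A.1 shows that $f(S)=\inf_w\max_{a\in S}v_a(w)$. For $|S|\ge2$, put
$$V(S)=\max_{a\ne b\in S}V_{ab},\qquad G(S)=f(S)+V(S).$$
Let $V_{\min}$ and $V_{\max}$ be the extreme values of $V_{ab}$, and set
$$\kappa=\frac{\lambda_{\max}(M)}{V_{\max}},\qquad B=\frac{V_{\max}}{V_{\min}},\qquad \rho=\max_\pi N(p^\pi),\quad\text{where } p^\pi_{\pi(k)}=\frac1{G(S_{\max\{k,2\}})}.$$

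**Theorem 3.2 (Spectral bounds).** *For every profile:*

1. $(1+\rho)/4\le\Psi\le1+10\rho$.
2. $\Psi\ge\log(1+\kappa)-8$.
3. *If $K\ge3$ and $M$ is not diagonal, then $\Psi>1$.*

The proof is in Appendix C.

Following Kato et al. (2022), call a strategy *asymptotically invariant* if the difference between its average allocations $T^{-1}\sum_t\mathbb P(A_t=a\mid X_t=x)$ under any two models tends to zero for all $a$ and $x$.

**Corollary 3.3.** *Every asymptotically invariant strategy satisfies $R(P_0)\ge\kappa$.*

This is also proved in Appendix B.

### 3.3 Efficiency Gain from Contextual Information

Section 5 shows that $R^*=\log(1+\kappa)+O(1+\log B)$, with an absolute implied constant. The following examples illustrate this formula and the role of $\rho$.

**Example (No contexts).** With equal variances, $\kappa=K/4$ and $B=1$. Hence $R^*=\log K+O(1)$. The same conclusion holds with contexts if all $\sigma_a(x)$ exceed a fixed positive constant, with the $O(1)$ term depending on that constant.

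**Example (Arms with different audiences).** Suppose that $\sigma_a(x)=\sigma$ on a set of probability $q$ and is zero elsewhere. Suppose that each context belongs to exactly $r$ of these sets, and that $D_{ab}=0$. Every row of $M$ sums to $\sigma^2qr$, and $V_{ab}\in[2\sigma^2q,4\sigma^2q]$. Thus $R^*=\log r+O(1)$, whatever the number of arms and the pattern of overlap.

**Example (Heterogeneous effects).** If $\sigma_a(x)=\sigma$ and $D_{ab}=D$ for all pairs, then
$$R^*=\log\left(1+\frac{K\sigma^2}{4\sigma^2+D}\right)+O(1).$$

**Example (Very unequal variances).** Without contexts and with $\sigma_a^2\propto4^a$, ranking by increasing variance gives $\rho\ge(K-1)/4$. The price is then at least of order $K$. If the same values $M_{aa}$ arise on disjoint sets of contexts, then $M$ is diagonal and $R^*=1$.

## 4 Proposed Strategy: the Rank-AIPW Strategy

The strategy has one tuning parameter, $\eta\in(0,1/2)$.

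### 4.1 Target Sample Allocation Ratios

Fix nested finite partitions $\mathcal C_T$ of $\mathbb R^d$ that generate the Borel sets and satisfy $|\mathcal C_T|=o(T)$. In a pilot of $\lceil\eta T\rceil$ rounds, draw arms uniformly at random. Estimate the profile by the cell frequencies and by the empirical mean and variance of each arm in each cell, using zero where there are no data.

A hat denotes a quantity computed from this estimated profile. Its allocations are constant on cells and form the set $\widehat{\mathcal W}$. If some $\widehat M_{aa}=0$, recommend arm 1. Otherwise, choose allocations for rankings, pairs, and sets such that
$$\widehat J_\pi(w_\pi)\le\alpha\widehat\Psi,\qquad \widehat U_{ab}(w_{ab})\le\alpha\widehat V_{ab},\qquad \max_{a\in S}\widehat v_a(w_S)\le\alpha\widehat f(S).\tag{3}$$

To *sample with $w$* means to draw $A_t\sim w^\eta(\cdot|X_t)$ and compute the AIPW scores
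$$\varphi_{t,a}=\widehat\mu_a(X_t)+\frac{\mathbb 1[A_t=a]\,(Y_t-\widehat\mu_a(X_t))}{w^\eta(a|X_t)},\qquad a\in[K].$$
Given the past, the vector $\varphi_t$ has mean exactly $\mu(P)$.

### 4.2 Sampling Rules

Define
$$\Lambda_1=\min_{m\in\{1,2,\dots\}}\left\{\Big(1+\frac1m\Big)\Psi+m-1\right\},\qquad \Lambda_2=\log(1+\kappa)+10\log B+16,$$
and let
$$n=\left\lfloor\frac{T-\lceil\eta T\rceil}{\min\{\widehat\Lambda_1,\widehat\Lambda_2\}}\right\rfloor.$$
Use the first rule below if $\widehat\Lambda_1\le\widehat\Lambda_2$, and the second otherwise. Ties are broken by arm index.

**Rank tracking.** Let $m$ attain the minimum in $\widehat\Lambda_1$. Restart the round index and set $z_1=0\in\mathbb R^K$. For $n_1=\lfloor(1+1/m)\widehat\Psi n\rfloor$ rounds, do the following.

1. Let $\pi_t$ rank the coordinates of $z_t$ in decreasing order. Call $\pi_t(1)$ the leader.
2. Sample with $w_{\pi_t}$.
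3. With $\Gamma_t=\widehat\Omega(w_{\pi_t}^\eta)^{-1}$, update
$$z_{t+1}=z_t+T^{-1/2}\,\Gamma_t(\varphi_t-z_t).\tag{4}$$

Shortlist the arms that led in more than $n_1/(m+1)$ rounds. There are at most $m$ of them. Then run a knockout tournament on the shortlist. A duel between $a$ and $b$ samples with $w_{ab}$ for $n$ fresh rounds and keeps the arm with the larger sum of scores.

**Spectral elimination.** For $|S|\ge2$, define the nondecreasing set function
$$F(S)=\max\{f(S)/2,\ V(S)/8,\ f(S)-2V_{\max}\}.\tag{5}$$
Start with $S_K=[K]$, $p_{K+1}=0$, and $Z=0\in\mathbb R^K$. For $k=K,\dots,2$, do the following.

1. Set $p_k=1/\widehat F(S_k)$.
2. Sample with $w_{S_k}$ for $\lceil n\widehat G(S_k)(p_k-p_{k+1})\rceil$ rounds. In each round, add $\varphi_t/\widehat G(S_k)$ to $Z$.
3. Remove from $S_k$ the arm with the smallest $Z_a$ to obtain $S_{k-1}$.

### 4.3 Recommendation Rule

Recommend the surviving arm. If the shortlist is empty or the budget runs out, recommend arm 1. Unused rounds are ignored.

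**Remark (The Perron allocation).** Up to small perturbations, $w_S(a|x)$ can be taken proportional to $y_a\widehat\sigma_a(x)$, where $y$ is a Perron vector of $\widehat M_S$. For the true profile and $S=[K]$, this gives $v_a\le\lambda_{\max}(M)$. When all conditional variances are positive, the allocation proportional to $\sigma_a^2(x)$ of Kato et al. (2022) gives $v_a=\operatorname{tr}M$.

## 5 Asymptotic Optimality of the Rank-AIPW Strategy

### 5.1 Asymptotic Optimality

**Theorem 5.1 (Upper bound).** *At every tie $P_0$ with all $M_{aa}>0$, the Rank-AIPW strategy satisfies*
$$R(P_0)\le(1-\eta)^{-11}\min\{\Lambda_1,\Lambda_2\}.$$

**Corollary 5.2 (The optimal price).** *At every such tie:*

1. $\Psi\le R^*\le\min\{2\Psi,\ \Psi+2\sqrt\Psi\}$.
2. $\log(1+\kappa)-8\le R^*\le\log(1+\kappa)+10\log B+16$.
3. *$R^*=1$ if and only if $K=2$ or $M$ is diagonal.*

*Proof.* For the first two claims, combine Theorems 3.1, 3.2, and 5.1. Let $\eta\to0$, and take $m=1$ or $m=\lceil\sqrt\Psi\rceil$.

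Necessity in the third claim is Theorem 3.2(3). For sufficiency, take $w(a|x)\propto\sigma_a(x)$, and take $w$ uniform where all $\sigma_a$ vanish. If $K=2$ or $M$ is diagonal, then $U_{ab}(w^\eta)\le\alpha V_{ab}$ for all pairs. Use $w^\eta$ throughout, with AIPW scores built from the conditional means of $P_0$. Their covariance tends to $\Omega(w^\eta)$ as $P\to P_0$. Every gap satisfies $(\mu_{a^*}(P)-\mu_b(P))^2/V_{a^*b}\ge1/H(\mu(P))$, so a Chernoff bound gives price at most $\alpha$. Let $\eta\to0$. ∎

### 5.2 Proof of the Upper Bound

Write $\mu=\mu(P)$, $a^*=a^*(P)$, $\Delta_b=\mu_{a^*}-\mu_b$, and $H=H(\mu)$. Note that $H\to\infty$ as $P\to P_0$. Constants in this proof may depend on $K$, $\eta$, and $P_0$, but not on $P$ or $T$. We take $P$ close to $P_0$ and then $T$ large.

#### Step 1: The pilot

**Lemma 5.3.** *There is $c_0>0$ such that, for $P$ near $P_0$ and large $T$, the following hold with probability at least $1-e^{-c_0T}$.*

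- *For each $w\in\widehat{\mathcal W}$, both $\Omega(w^\eta)$ and the covariance of $\varphi_t$ under $P$ when sampling with $w$ are $\preceq\alpha\widehat\Omega(w^\eta)$.*
- *For each $w\in\mathcal W$, some $w'\in\widehat{\mathcal W}$ satisfies $\widehat\Omega(w')\preceq\alpha^2\Omega(w)$.*
- *$\lambda_{\max}(\widehat M)\le\alpha\lambda_{\max}(M)$.*

The proof is in Appendix D. Condition on a pilot with these properties.

Each matrix in either family $\{\Omega(w)\}$ or $\{\widehat\Omega(w)\}$ is dominated by $\alpha^2$ times a matrix in the other. Therefore $H_S$ and $V_{ab}$ are within a factor $\alpha^2$ of their estimates, and
$$\widehat\Psi\le\alpha^4\Psi,\qquad\widehat\kappa\le\alpha^3\kappa,\qquad\widehat B\le\alpha^4B.$$
Since $\widehat\Lambda_2\le\Lambda_2+43\log\alpha$ and $\Lambda_2\ge16$, it follows that
$$\widehat\Lambda_i\le\alpha^4\Lambda_i,\qquad i=1,2.\tag{6}$$
The eigenvalues of all matrices $\widehat\Omega(w^\eta)$ lie between two positive constants.

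The vectors $\varepsilon_t=\varphi_t-\mu$ are bounded, and $e^s\le1+s+s^2e^{|s|}/2$. Hence there is a constant $\delta>0$ such that, when sampling with $w$,
$$\log\mathbb E_P\big[e^{\theta^\top\varepsilon_t}\mid\text{past}\big]\le\frac{\alpha^2}{2}\,\theta^\top\widehat\Omega(w^\eta)\theta\qquad\text{for }|\theta|\le\delta.\tag{7}$$

We show that either sampling rule has conditional error probability at most
$$\exp\left(-\frac{n}{2\alpha^6H}+O(\sqrt T)\right).\tag{8}$$

#### Step 2: An exponential inequality for rank tracking

Let $u_t=z_t-\mu$, and choose constants with $cI\preceq\Gamma_t\preceq CI$. By (4),
$$|u_{t+1}|\le(1-cT^{-1/2})|u_t|+O(T^{-1/2}).$$
Thus $u_t$ is uniformly bounded and $|u_{t+1}-u_t|^2=O(1/T)$.

Put $r=\delta/C$. Let $\chi(u)=|u|^2/2$ for $|u|\le r$, and $\chi(u)=r|u|-r^2/2$ otherwise. Its gradient is 1-Lipschitz, and $\nabla\chi(u_t)=\gamma_tu_t$ with $\gamma_t=\min\{1,r/|u_t|\}$. Summing the second-order Taylor bound gives
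$$0\le\chi(u_{n_1+1})\le T^{-1/2}\sum_{t\le n_1}\gamma_tu_t^\top\Gamma_t(\varepsilon_t-u_t)+O(1).$$
Define the predictable quantities
$$q_t=\gamma_tu_t^\top\Gamma_tu_t,\qquad\theta_t=\alpha^{-2}\gamma_t\Gamma_tu_t.$$
The preceding inequality says that, on every sample path,
$$\sum_t\theta_t^\top\varepsilon_t\ge\alpha^{-2}\sum_tq_t-O(\sqrt T).$$
We have $|\theta_t|\le\delta$, and the right side of (7) at $\theta_t$ is at most $q_t/(2\alpha^2)$. So $\exp\big(\sum_t[\theta_t^\top\varepsilon_t-q_t/(2\alpha^2)]\big)$ is a supermartingale. Consequently,
$$\mathbb E_P\exp\left(\frac1{2\alpha^2}\sum_{t\le n_1}q_t\right)\le e^{O(\sqrt T)}.\tag{9}$$

#### Step 3: Rounds with a wrong leader, and the duels

Suppose that $a^*=\pi_t(k)$ with $k\ge2$. Let $S$ be the $k$th prefix of $\pi_t$, and let $\nu$ be the restriction of $-u_t$ to $S$. For $b\in S\setminus\{a^*\}$,
$$\nu_{a^*}-\nu_b=\Delta_b+(z_{t,b}-z_{t,a^*})\ge\Delta_b.$$
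So $\nu$ is allowed in the supremum in (2), and $\widehat H_S(\nu)\le\widehat H(\mu)\le\alpha^2H$. Also $\widehat J_{\pi_t}(w_{\pi_t}^\eta)\le\alpha^2\widehat\Psi$ by (3). The Schur complement inequality now gives
$$u_t^\top\Gamma_tu_t\ge\nu^\top\widehat\Omega_S(w_{\pi_t}^\eta)^{-1}\nu\ge\frac1{\alpha^4\widehat\Psi H}.$$
If $|u_t|\le r$, this is a lower bound on $q_t$. Otherwise $q_t\ge cr^2$, which exceeds the same bound for $P$ near $P_0$.

If $a^*$ misses the shortlist, there are at least $n_1m/(m+1)\ge\widehat\Psi n-1$ such rounds. By (9) and Markov's inequality, this event satisfies the bound (8).

In a duel with $b$, we have $\widehat U_{a^*b}(w_{a^*b}^\eta)\le\alpha^2\widehat V_{a^*b}$. By (7), arm $a^*$ loses with probability at most
$$\exp\left(-\frac{n\Delta_b^2}{2\alpha^4\widehat V_{a^*b}}\right)\le\exp\left(-\frac n{2\alpha^6H}\right).$$
The Chernoff parameter is $O(\Delta_b)$, so (7) applies. There are at most $\min\{m,K\}-1$ duels, and the total number of rounds is at most $n\widehat\Lambda_1$. This proves (8) for rank tracking.

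#### Step 4: Spectral elimination

We first check the budget, omitting hats. Write $f_k=f(S_k)$ and $V_k=V(S_k)$ for $k\ge2$, and set $f_1=V_1=0$. Summation by parts gives
$$\sum_{k=2}^KG(S_k)(p_k-p_{k+1})=\sum_{k=2}^Kp_k(f_k-f_{k-1})+\sum_{k=2}^Kp_k(V_k-V_{k-1}).$$
Since $p_k\le8/V_k$, the last sum is at most $8+8\log B$. The first sum on the right is at most
$$\int_0^{\lambda_{\max}(M)}\frac{ds}{\max\{s/2,\ V_{\min}/8,\ s-2V_{\max}\}}\le2+2\log(16B)+\log(1+\kappa),$$
as is seen by splitting the integral at $V_{\min}/4$ and $4V_{\max}$. The total is below $\Lambda_2-0.4$. The rule therefore fits the budget for large $T$, including rounding.

Now fix $k$ and a possible chain $S_K\supset\dots\supset S_k\ni a^*$. Apply Lemma A.2 to the estimated profile. It gives a probability vector $\beta$ on $S_k\setminus\{a^*\}$ such that $\bar\Delta=\sum_b\beta_b\Delta_b$ satisfies
$$\frac{p_k\bar\Delta^2}{1+|\beta|^2}\ge\frac1{\widehat H(\mu)}\ge\frac1{\alpha^2H}.$$
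Put $\xi=\mathbf 1_{a^*}-\beta$. If the chain occurs and $a^*$ is removed from $S_k$, then $\xi^\top Z\le0$. The probability of this is at most that of $\xi^\top Z\le0$ under the nonadaptive schedule that follows the chain.

In each stage $j\ge k$, convexity of the variance and (3) give
$$\xi^\top\widehat\Omega(w_{S_j}^\eta)\xi\le\alpha^2\widehat f(S_j)(1+|\beta|^2)+\widehat V(S_j)\le\alpha^2\widehat G(S_j)(1+|\beta|^2).$$
Let $W$ be the sum of the weights $1/\widehat G(S_j)$ over the rounds of these stages. Then $W\ge np_k$, and $\xi^\top Z$ has mean $W\bar\Delta$. By (7), with a Chernoff parameter of order $\bar\Delta$,
$$\mathbb P_P(\xi^\top Z\le0)\le\exp\left(-\frac{W\bar\Delta^2}{2\alpha^4(1+|\beta|^2)}\right)\le\exp\left(-\frac n{2\alpha^6H}\right).$$
A union bound over the finitely many chains proves (8).

#### Step 5: Conclusion

By (6), $n\ge T/(\alpha^5\min\{\Lambda_1,\Lambda_2\})-O(1)$. Together with (8) and Lemma 5.3, this yields
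$$e(P)\ge\min\left\{c_0,\ \frac1{2\alpha^{11}H\min\{\Lambda_1,\Lambda_2\}}\right\}.$$
For $P$ near $P_0$, the second term is the smaller one. This proves Theorem 5.1. ∎

## 6 Related Work

### 6.1 Fixed-Budget BAI

Carpentier and Locatelli (2016) showed that the logarithmic loss of Successive Rejects (Audibert et al., 2010) is necessary up to a constant. Spectral elimination is a Successive Rejects rule with a different allocation and schedule.

Degenne (2023) and Goldberger (2026) bound the loss relative to the static oracle in one-parameter models. Reference instances with separated gap scales appear in Goldberger (2026) and in the prefix argument of Khair and Komiyama (2026). Appendix B uses this device, with alternatives that perturb both the conditional rewards and the context law. The preprint arXiv:2612.46213 gives an exact oracle ratio for three Gaussian arms with known variance.

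Komiyama, Tsuchiya, and Honda (2022) introduced a one-shot allocation game and delayed tracking. Komiyama, Jang, and Honda (2025) proved that half of that game's value is attainable. These are the closest antecedents of our bound $R^*\le2\Psi$. Here the game reduces to rankings, recursion (4) implements it with contexts and unknown nuisance functions, and the shortlist improves the factor to $1+2/\sqrt\Psi$. The potential argument in Step 2 is the usual one from online gradient descent.

Lalitha et al. (2023) give variance-adaptive elimination rules without contexts and leave a matching lower bound open. Li and Wan (2026) show that tracking the oracle allocation itself can force a zero exponent.

### 6.2 Contextual Information

The problem and the use of AIPW scores follow Kato et al. (2022). Russac et al. (2021) and Cho and Kallus (2026) study contextual identification with fixed confidence. Li and Simchi-Levi (2026) study efficient covariate-dependent allocation for estimating vector targets. These works do not determine the fixed-budget price of unknown gaps.

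The one-step matrix partition in Appendix C is the paving theorem for nonnegative matrices of Berman, Halpern, Kaftal, and Weiss (1988). We iterate it to control all prefixes of a single ranking.

## 7 Discussion

### 7.1 Which Estimation Error Matters

Kato et al. (2022) attribute the mismatch between upper and lower bounds to errors in estimating the target allocation. Our results separate two such errors. Learning the conditional means and variances costs an arbitrarily small fraction of the budget, because the exponent in Lemma 5.3 does not shrink with the gaps. Learning the relative sizes of the gaps costs at least the factor $\Psi$, even when the profile is known.

### 7.2 Limitations

We do not determine the exact position of $R^*$ within the interval of Corollary 5.2(1). The results assume bounded rewards, and the gap size at which they become accurate depends on $K$, $\eta$, and $P_0$. Computing $\widehat\Psi$ from its definition involves all rankings. Spectral elimination alone needs only one Perron vector per stage and already attains the upper bound in Corollary 5.2(2).

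## 8 Conclusion

We characterized the small-gap price of unknown gaps in contextual fixed-budget BAI over all strategies. The price equals the static value $\Psi$ to first order. For comparable pairwise variances it is $\log(1+\kappa)+O(1)$, whereas asymptotically invariant strategies pay at least $\kappa$. The relevant number of arms is therefore set by how the arms' noise overlaps across contexts.

## Appendix A. Preliminaries for the Proofs

Both lemmas hold for any profile with all $M_{aa}>0$, including the estimated one.

**Lemma A.1 (Allocation).** *For $p\in[0,\infty)^K$,*
$$\inf_{w\in\mathcal W}\max_ap_av_a(w)=N(p)=\max_{\mathbb Eg^2=1}\sum_ap_a(\mathbb E[\sigma_ag])^2.$$
*In particular, $N$ and $f$ are monotone and subadditive.*

*Proof.* The matrix $A$ defining $N(p)$ is the Gram matrix of the functions $\sqrt{p_a}\sigma_a$. This gives the second equality.

By the Cauchy–Schwarz inequality, $(\mathbb E[\sigma_ag])^2\le v_a(w)\,\mathbb E[w(a|X)g^2]$. Multiplying by $p_a$ and summing gives $N(p)\le\max_ap_av_a(w)$.

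Conversely, for $\epsilon>0$ there is a positive vector $y$ with $Ay\le(N(p)+\epsilon)y$. Indeed, take the Perron vector after adding $\epsilon/K$ to every entry of $A$. Let $w(a|x)\propto y_a\sqrt{p_a}\sigma_a(x)$, and let $w$ be uniform where all these weights vanish. For $p_a>0$,
$$p_av_a(w^\eta)\le\alpha(Ay)_a/y_a\le\alpha(N(p)+\epsilon).$$
Let $\epsilon,\eta\to0$. ∎

**Lemma A.2 (A good contrast).** *Let $\nu\in\mathbb R^S$ have unique maximizer $a$, and put $\Delta_b=\nu_a-\nu_b$. With $F$ as in (5), some probability vector $\beta$ on $S\setminus\{a\}$ satisfies*
$$(1+|\beta|^2)F(S)\le H_S(\nu)\Big(\sum_b\beta_b\Delta_b\Big)^2.$$

*Proof.* Rescale $\nu$ so that $H_S(\nu)=1$. Then $\Delta_b^2\ge V_{ab}$ for all $b\ne a$, and $\max_b\Delta_b^2\ge f(S)$ by Lemma A.1. Minkowski's inequality gives $\sqrt{V_{bb'}}\le\sqrt{V_{ab}}+\sqrt{V_{ab'}}$, so $\max_b\Delta_b^2\ge V(S)/4$. A point mass on the largest gap therefore handles the first two terms in (5).

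For the third term, let $f'=f(S\setminus\{a\})\ge f(S)-V_{\max}$. Let $g$ attain $f'$ in Lemma A.1, and put $\beta_b=(\mathbb E[\sigma_bg])^2/f'$ for $b\in S\setminus\{a\}$. The same lemma gives
$$f'\sum_b\beta_b\Delta_b^{-2}\le H_S(\nu)=1.$$
By Jensen's inequality, $(\sum_b\beta_b\Delta_b)^2\ge f'$. Moreover, $|\beta|^2\le\max_b\beta_b\le V_{\max}/f'$. Hence
$$\frac{(\sum_b\beta_b\Delta_b)^2}{1+|\beta|^2}\ge\frac{f'^2}{f'+V_{\max}}\ge f'-V_{\max}\ge f(S)-2V_{\max}.\qquad∎$$

## Appendix B. Proof of the Lower Bound (Theorem 3.1)

Fix a strategy with $R=R(P_0)<\infty$ and a ranking $\pi$. Relabel the arms so that $\pi$ is the identity.

### B.1 Parametric Submodels

Let $s,g_1,\dots,g_K$ be functions of $x$ with supremum norms below one, and suppose that $\mathbb Es=0$. Define $P[s,g]$ by its densities relative to $P_0$. The context density is $1+s(x)$, and the conditional density of $Y^a$ is $1+g_a(x)(y-\mu_a(x))$. Then
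$$\mu_a(P[s,g])=\mu^0+\mathbb E[s\mu_a]+\mathbb E[(1+s)g_a\sigma_a^2].\tag{10}$$

For small $\epsilon>0$, put $\delta_1=0$ and $\delta_a=\epsilon^{2(K+1-a)}$ for $a\ge2$. Let $g_a^\epsilon=-\delta_a/M_{aa}$ and $Q_\epsilon=P[0,g^\epsilon]$. The means of $Q_\epsilon$ are $\mu^0-\delta_a$, so its best arm is 1. Since $R<\infty$, we have $e(Q_\epsilon)>0$ for small $\epsilon$. Thus $\mathbb P_{Q_\epsilon}(\widehat a_T=1)\to1$.

Let $w_\epsilon$ be a weak-* subsequential limit in $L^\infty(\zeta)$, as $T\to\infty$, of
$$\frac1T\sum_{t=1}^T\mathbb P_{Q_\epsilon}(A_t=a\mid X_t=x).$$
Choose a sequence $\epsilon\to0$ along which $w_\epsilon$ has a weak-* limit $w$. This is an allocation, possibly with zero entries. It is fixed for the rest of the proof.

### B.2 Alternative Bandit Models

Fix $\eta$, an index $k\ge2$, and $\nu\in\mathbb R^{S_k}$ with unique maximizer $k$. Put $y=\Omega_{S_k}(w^\eta)^{-1}\nu$ and
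$$s(x)=\sum_{a\le k}y_a(\mu_a(x)-\mu^0),\qquad g_a(x)=\begin{cases}y_a/w^\eta(a|x),&a\le k,\\0,&a>k.\end{cases}$$
These functions are bounded, and $\mathbb E[s\mu_a]+\mathbb E[g_a\sigma_a^2]=\nu_a$ for $a\le k$.

Let $\tau=\delta_k/\epsilon$ and $P_\epsilon=P[\tau s,\ g^\epsilon+\tau g]$. Then $P_\epsilon\to P_0$, and (10) gives
$$\mu_a(P_\epsilon)=\begin{cases}\mu^0+\tau(\nu_a+o(1)),&a\le k,\\\mu^0-\delta_a+O(\tau),&a>k.\end{cases}$$
For $a>k$, we have $\delta_a/\tau\to\infty$. Hence arm $k$ is eventually best. Testing $H$ with any fixed nearly optimal allocation for $H_{S_k}(\nu)$ gives
$$\tau^2H(\mu(P_\epsilon))\le H_{S_k}(\nu)+o(1).\tag{11}$$

### B.3 Change of Measure

As in Kaufmann et al. (2016), data processing shows that the Kullback–Leibler divergence from the law of the history under $Q_\epsilon$ to its law under $P_\epsilon$ is at least
$$\mathbb P_{Q_\epsilon}(\widehat a_T=1)\log\frac1{\mathbb P_{P_\epsilon}(\widehat a_T=1)}-\log2.$$
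Expand this divergence by the chain rule. All densities relative to $P_0$ tend uniformly to one, and
$$p\log(p/q)-p+q\le\frac{(p-q)^2}{2\min\{p,q\}}.$$
Taking first the limit in $T$ and then the limit in $\epsilon$, along the chosen subsequences, we obtain
$$\frac{2e(P_\epsilon)}{\tau^2}\le\mathbb Es^2+\sum_{a\le k}\mathbb E[w(a|X)g_a^2\sigma_a^2]+o(1)\le\alpha\,\nu^\top\Omega_{S_k}(w^\eta)^{-1}\nu+o(1).$$
The last step uses $w\le\alpha w^\eta$. Combining this with (1) and (11) gives
$$\frac1R\le\alpha H_{S_k}(\nu)\,\nu^\top\Omega_{S_k}(w^\eta)^{-1}\nu.$$
Since $k$ and $\nu$ were arbitrary, $J_\pi(w^\eta)\le\alpha R$. Let $\eta\to0$ and maximize over $\pi$. ∎

### B.4 Proof of Corollary 3.3

For an asymptotically invariant strategy, dominated convergence allows the same limit $w$ to be used for all $\epsilon$ and all rankings. The terms $k=2$ then give $U_{ab}(w^\eta)\le\alpha RV_{ab}$ for all pairs. By Lemma A.1,
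$$\lambda_{\max}(M)\le\max_av_a(w^\eta)\le\alpha RV_{\max}.$$
Let $\eta\to0$. ∎

## Appendix C. Proof of the Spectral Bounds (Theorem 3.2)

### C.1 Bounds in Terms of $\rho$

Fix $\pi$ and put $H_k=H_{S_k}(\mathbf 1_{\pi(k)})$. Since $\Omega(w)\succeq\operatorname{diag}(v(w))$, the choice $\nu=\mathbf 1_{\pi(k)}$ in (2) gives
$$J_\pi(w)\ge\max_{k\ge2}\frac{v_{\pi(k)}(w)}{H_k}.\tag{12}$$

To bound $H_k$, split the allocation between arm $a=\pi(k)$ and a nearly optimal allocation for $f(S_{k-1})$. Optimizing the split gives
$$H_k\le\left(\sqrt{M_{aa}}+\sqrt{f(S_{k-1})}\right)^2+\max_{b\in S_{k-1}}D_{ab}\le\left(\sqrt{f(S_k)}+\sqrt{V(S_k)}\right)^2\le2G(S_k).\tag{13}$$
Here we used $M_{aa}+D_{ab}\le V_{ab}$.

Deleting the coordinate $\pi(1)$ of $p^\pi$ lowers $N(p^\pi)$ by at most $M_{\pi(1)\pi(1)}/G(S_2)\le1/2$. So (12), (13), and Lemma A.1 give $2\Psi\ge\rho-1/2$. Since $\Psi\ge1$, we obtain $1+\rho\le4\Psi$.

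For the other direction, take $\rho'>\rho$. By Lemma A.1, some $w$ satisfies $v_b(w)\le\rho'G(S_k)$ for all $k\ge2$ and $b\in S_k$. Given $k$ and $\nu$ as in (2), put $a=\pi(k)$ and take $\beta$ from Lemma A.2. Let $\xi=\mathbf 1_a-\beta$. Using $G\le10F$ and $D_{ab}\le H_{S_k}(\nu)(\nu_a-\nu_b)^2$, we find
$$\xi^\top\Omega_{S_k}(w)\xi\le\rho'G(S_k)(1+|\beta|^2)+\Big(\sum_b\beta_b\sqrt{D_{ab}}\Big)^2\le(10\rho'+1)H_{S_k}(\nu)(\xi^\top\nu)^2.$$
The Cauchy–Schwarz inequality gives $(\xi^\top\nu)^2\le(\xi^\top\Omega_{S_k}\xi)(\nu^\top\Omega_{S_k}^{-1}\nu)$. Thus $J_\pi(w)\le1+10\rho'$, which proves part 1.

### C.2 A Ranking with Controlled Prefixes

Normalize $V_{\max}=1$, so that $M_{aa}\le1$ and $f([K])=\kappa$. Let $g$ attain $f([K])$ in Lemma A.1. Put $c_a=(\mathbb E[\sigma_ag])^2$ and $c(S)=\sum_{a\in S}c_a$. Then $c([K])=\kappa$. We set $f(\emptyset)=0$.

**Lemma C.1 (Berman et al., 1988).** *For every integer $r\ge1$, each $S\subseteq[K]$ can be partitioned into $r$ possibly empty parts, each with $f\le1+f(S)/r$.*

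*Proof.* Take a positive $y$ with $M_Sy\le(f(S)+\epsilon)y$. Choose a partition minimizing the sum of $M_{ab}y_ay_b$ over distinct $a,b$ in the same part. Moving one arm cannot lower this sum. Hence, for $a$ in a part $S'$,
$$\sum_{b\in S'\setminus\{a\}}M_{ab}y_b\le\frac{(M_Sy)_a}{r}.$$
Adding the diagonal term and using the Collatz–Wielandt bound gives $f(S')\le1+(f(S)+\epsilon)/r$. There are finitely many partitions, so we may let $\epsilon\to0$. ∎

**Lemma C.2.** *There is a ranking such that, for every $t\in[0,\kappa]$, some possibly empty prefix $S$ satisfies $f(S)\le t$ and $c(S)\ge t-13\sqrt t$.*

*Proof.* Start with $S^0=[K]$ and $L_0=\kappa$. We maintain $f(S^j)\le L_j$ and $c(S^j)\ge2^{-j}\kappa$.

While $L_j\ge100$, put $\ell_j=\lceil\sqrt{L_j}\rceil$. By Lemma C.1, split $S^j$ into $2\ell_j$ parts, each with
$$f\le h_j:=1+\frac{L_j}{2\ell_j}.$$
Order the parts by decreasing $c$-mass. Let $S^{j+1}$ be the union of the first $\ell_j$ parts, and set $L_{j+1}=\ell_jh_j=L_j/2+\ell_j$. Both invariants are preserved. Since $L_j/2\le L_{j+1}\le0.61L_j$, the procedure stops.

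Rank the final set arbitrarily. Within each $S^j$, place $S^{j+1}$ first and the remaining parts after it in their order.

The excess $E_j=L_j-2^{-j}\kappa$ satisfies $E_0=0$ and $E_{j+1}=E_j/2+\ell_j$. Since $\ell_j\le1.1\sqrt{L_j}$ and $4.1\sqrt2<6$, induction gives $E_j\le6\sqrt{L_j}$.

For $t\in[L_{j+1},L_j]$, take the first $i=\lfloor t/h_j\rfloor$ parts of $S^j$. Because $\ell_j\le i<2\ell_j$, their union is a prefix. Its value of $f$ is at most $t$, and its mass is at least
$$\frac{i}{2\ell_j}(L_j-E_j)\ge t-h_j-2\ell_j-E_j\ge t-8.8\sqrt{L_j}\ge t-13\sqrt t.$$
All remaining values of $t$ are below 100, where the empty prefix suffices. ∎

### C.3 The Logarithmic Bound

Use the ranking of Lemma C.2, and let $\omega(t)=(\sqrt t+1)^{-2}$. By (12), (13), and Lemma A.1,
$$\Psi\ge\sum_{k\ge2}c_{\pi(k)}\,\omega(f(S_k)).$$
The omitted term $k=1$ is at most $1/4$, since $c_{\pi(1)}\le f(S_1)\le1$.

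Let $\mathcal M(t)$ be the sum of $c_{\pi(k)}$ over all $k$ with $f(S_k)\le t$. Lemma C.2 gives $\mathcal M(t)\ge t-13\sqrt t$ on $[0,\kappa]$. If $\kappa\ge196$, the substitution $t=s^2$ yields
$$\begin{aligned}\Psi+\frac14&\ge\int_0^\infty\mathcal M(t)(-\omega'(t))\,dt\ \ge\int_{14}^{\sqrt\kappa}\frac{2(s^2-13s)}{(s+1)^3}\,ds\\&\ge\int_{14}^{\sqrt\kappa}\left(\frac2{s+1}-\frac{30}{(s+1)^2}\right)ds\ \ge\log(1+\kappa)-2\log15-2.\end{aligned}$$
This implies part 2. If $\kappa<196$, part 2 follows from $\Psi\ge1$.

### C.4 Strict Inequality

Relabel the arms so that $M_{23}>0$, and take the identity ranking. If $\Psi=1$, there are allocations $w_i$ with $J_\pi(w_i)\to1$. Then $U_{12}(w_i)\to V_{12}$. Pointwise,
$$\frac{\sigma_1^2}{w_i(1|x)}+\frac{\sigma_2^2}{w_i(2|x)}\ge\frac{(\sigma_1+\sigma_2)^2}{1-w_i(3|x)}\ge(\sigma_1+\sigma_2)^2+\sigma_2^2\,w_i(3|x).$$
Hence $\mathbb E[\sigma_2^2w_i(3|X)]\to0$. But $M_{23}^2\le v_3(w_i)\,\mathbb E[\sigma_2^2w_i(3|X)]$, so $v_3(w_i)\to\infty$. This contradicts (12) and proves part 3. ∎

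## Appendix D. Proof of Lemma 5.3

Let $n_0=\lceil\eta T\rceil$. For $j\in\{0,1,2\}$, an arm $a$, and a cell $C$, define
$$\widehat s_{aj}(C)=\frac K{n_0}\sum_{t\le n_0}\mathbb 1[X_t\in C,A_t=a]\,(Y_t)^j,\qquad s_{aj}(C)=\mathbb E\big[\mathbb 1[X\in C]\,(Y^a)^j\big].$$

Fix $\epsilon>0$. An $\ell_1$ distance over cells is a maximum over $2^{|\mathcal C_T|}$ sign vectors. By Hoeffding's inequality, $\widehat s_{aj}$ is within $\epsilon$ of its $P$-expectation in $\ell_1$, except with probability
$$2^{|\mathcal C_T|}\exp\left(-\frac{n_0\epsilon^2}{2K^2}\right).$$
The same bound holds for the cell frequencies. For $P$ near $P_0$, these expectations are within $\epsilon$ of their values under $P_0$, uniformly over partitions. Since $|\mathcal C_T|=o(T)$, all these approximations hold with probability at least $1-e^{-c_0T}$ for large $T$, with $c_0$ independent of $P$.

Let $\widehat m\in[0,1]$ be the empirical $j$th moment of arm $a$ in $C$, for $j\in\{1,2\}$. Then
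$$|\widehat m\,s_{a0}(C)-s_{aj}(C)|\le|\widehat s_{a0}(C)-s_{a0}(C)|+|\widehat s_{aj}(C)-s_{aj}(C)|.$$
Sum over cells and apply martingale convergence to the cell averages under $P_0$. For large $T$, it follows that $\widehat\mu_a$ and $\widehat\sigma_a^2$ are within $O(\epsilon)$ of $\mu_a$ and $\sigma_a^2$ in $L^1(\zeta)$.

Every $w^\eta$ is at least $\eta/K$. So, uniformly over $w\in\widehat{\mathcal W}$, the matrices $\Omega(w^\eta)$ and $\widehat\Omega(w^\eta)$ and the covariance of $\varphi_t$ under $P$ differ by $O(\epsilon)$. Since $\Omega(w^\eta)\succeq(\min_aM_{aa})I$, the first claim follows for small $\epsilon$.

For the second claim, let $w'$ be the $\zeta$-average of $w^\eta$ on each cell, and let it be uniform on $\zeta$-null cells. Jensen's inequality gives
$$\mathbb E\left[\frac{\widehat\sigma_a^2}{w'(a|X)}\right]\le\mathbb E\left[\frac{\widehat\sigma_a^2}{w^\eta(a|X)}\right].$$
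Thus $\widehat\Omega(w')\preceq\Omega(w^\eta)+O(\epsilon)I\preceq\alpha^2\Omega(w)$ for small $\epsilon$.

Finally, $(\widehat\sigma_a-\sigma_a)^2\le|\widehat\sigma_a^2-\sigma_a^2|$ implies $\|\widehat M-M\|=O(\sqrt\epsilon)$. This gives the third claim. ∎
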